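# Wigner-Smith matrix, depth of absorption and transmission eigenvalues: an identity in law for multichannel disordered wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave enters a semi-infinite absorbing disordered wire with $N$ channels. We ask which fraction of the absorbed power is deposited deeper than $x$. As a function of the incident wavefront, this fraction has $N$ stationary values. In the isotropic weak-disorder model (orthogonal or unitary class) with uniform absorption, we prove that at each fixed $x$ they have exactly the joint law of the transmission eigenvalues of the absorbing slab of length $x$. This holds for every $N$ and every absorption rate, and a modified identity holds when the rate changes at depth $x$. In a lossless wire closed by a mirror at distance $L\to\infty$, the fractions of the Wigner-Smith time delay accumulated beyond $x$ therefore follow the Dorokhov-Mello-Pereyra-Kumar distribution. We deduce that the transmission eigenvalues of an absorbing wire decrease stochastically with its length, and we compute the integral over all lengths of the mean conductance of a lossless wire.

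## 1. Introduction

The Wigner-Smith matrix $\mathcal Q=-\mathrm i\,\mathcal S^\dagger\partial_\omega\mathcal S$ measures how long a wave stays in a medium with scattering matrix $\mathcal S$. Consider a weakly disordered wire with $N$ equivalent channels, closed by a mirror at depth $L$. Extending a one-channel result [2], Grabsch and Texier [1] found that a symmetrised version of $\mathcal Q$ is distributed as

$$2\tau_\xi\int_0^L\Lambda(y)^\dagger\Lambda(y)\,dy,\qquad d\Lambda=(-\mu\,dy+dB)\,\Lambda,\qquad\Lambda(0)=\mathbf 1. \tag{1}$$

Throughout, lengths are in units of the localisation length $\xi$, and $\tau_\xi$ is the time of free flight over $\xi$. Stochastic equations are in the Stratonovich sense unless stated otherwise. The drift is $\mu=1+\beta(N-1)/2$, where $\beta=1$ with time reversal symmetry and $\beta=2$ without it. The Hermitian Brownian motion $B$ satisfies

$$dB_{ab}\,\overline{dB_{cd}}=C_{ab,cd}\,dy,\qquad C_{ab,cd}=\tfrac\beta2\,\delta_{ac}\delta_{bd}+\big(1-\tfrac\beta2\big)\delta_{ad}\delta_{bc}.$$

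The limit $L\to\infty$ is governed by the matrix Dufresne identity ([3] and [1, Section 7]). For $\eta>-1$,

$$\Gamma=\Big(\int_0^\infty \mathrm e^{-2\eta y}\Lambda^\dagger\Lambda\,dy\Big)^{-1}\quad\text{has density}\quad\propto(\det\Gamma)^\eta\,\mathrm e^{-\frac12\operatorname{tr}\Gamma} \tag{2}$$

on positive matrices, real if $\beta=1$ and complex if $\beta=2$. The case $\eta=0$ gives the law of the proper delay times found by Beenakker and Brouwer [4]. A Laguerre ensemble also describes reflection by a semi-infinite absorbing wire [5, 6], and Fyodorov has recently obtained the stationary law without assuming weak disorder [7]. These results concern the total delay or the total absorption. They do not say where in the wire it takes place.

Transmission through a slab open at both ends has been studied separately. Without absorption, the transmission eigenvalues obey the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation [8, 9]. For $\beta=2$ it was solved by Beenakker and Rejaei [10], and the asymptotics of the solution were established by Wang and Wolfs [11]. With absorption, the evolution of the transmission eigenvalues involves the reflection matrix, and the multichannel results known to us mostly concern large $N$ [12, 13, 14].

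The integral in (1) runs over the depth in the wire, which suggests cutting it at a point $x$. **Which fraction of the delay, or of the absorption, can be placed beyond depth $x$ by choosing the incident wave?** Wavefront shaping has been used to optimise the total stored energy [15] and the energy delivered to a buried target [16]. Our question concerns the ratio of two such quantities. We show that its answer is given by the transmission problem, although nothing is transmitted through a semi-infinite wire. We have not found the identity with absorption in the literature, even for $N=1$.

### 1.1 The model

Let $\mathcal W$ be the space of complex $N\times N$ matrices, restricted to symmetric matrices if $\beta=1$. Define

$$\Sigma=\begin{pmatrix}\mathbf 1&0\\0&-\mathbf 1\end{pmatrix},\qquad \iota=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad p(w)=\begin{pmatrix}0&w^\dagger\\ w&0\end{pmatrix}\quad(w\in\mathcal W).$$

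The amplitudes $a$ and $b$ of the inward and outward waves at depth $y$ form a column $\psi=\binom ab$, which obeys

$$d\psi=-\Big[p(dW)+\frac\kappa2\,\Sigma\,dy\Big]\psi. \tag{3}$$

Here $\kappa\geq0$ is the absorption rate. The Brownian motion $W$ takes values in $\mathcal W$, with $dW_{ab}\,\overline{dW_{cd}}=2C_{ab,cd}\,dy$ and $dW_{ab}\,dW_{cd}=0$. Since $p(w)$ anticommutes with $\Sigma$, the flux satisfies

$$\partial_y(\psi^\dagger\Sigma\psi)=-\kappa\,\psi^\dagger\psi. \tag{4}$$

For $\kappa=0$, Eq. (3) is the linear form of the equation for the slow part of the scattering matrix in [1, Section 4], with isotropic noise. That equation also contains an independent forward-scattering noise. It is removed by $y$-dependent unitary rotations of $a$ and $b$, which change neither the law of $W$ nor the quantities studied here. We take (3) as the definition of the model, and all our statements refer to it.

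We compare three settings.

* **The open slab** $[0,x]$. The $2N\times N$ solution with $a(0)=\mathbf 1$ and $b(x)=0$ defines the transmission and reflection matrices $t=a(x)$ and $r=b(0)$. The eigenvalues of $t^\dagger t$ are $T_1(x)\geq\dots\geq T_N(x)$.

* **The semi-infinite absorbing wire.** Let $\Psi$ be the square-integrable $2N\times N$ solution with $a(0)=\mathbf 1$, constructed in Section 2.3. An incident wave $c\in\mathbb C^N$ deposits the power $c^\dagger\mathcal A(x)c$ beyond $x$, where
$$\mathcal A(x)=\int_x^\infty\kappa\,\Psi^\dagger\Psi\,dy.$$
The stationary values of the fraction $c^\dagger\mathcal A(x)c/c^\dagger\mathcal A(0)c$ are the eigenvalues $F_1(x)\geq\dots\geq F_N(x)$ of $\mathcal A(0)^{-1}\mathcal A(x)$.

* **The lossless wire with a mirror.** Here $\kappa=0$, and $\Psi$ satisfies $a(0)=\mathbf 1$ and $b(L)=a(L)$. The time spent beyond $x$ is described by
$$\mathcal Q_L(x)=\tau_\xi\int_x^L\Psi^\dagger\Psi\,dy.$$
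By the Friedel-Smith relation at weak disorder [1, Section 2], $\mathcal Q_L(0)$ is the Wigner-Smith matrix.

### 1.2 Statement of the main results

Let $\beta\in\{1,2\}$ and $N\geq1$, and fix $x>0$. For every uniform absorption rate $\kappa>0$,

$$\boxed{\ \big(F_1(x),\dots,F_N(x)\big)\overset{\text{law}}{=}\big(T_1(x),\dots,T_N(x)\big)\ } \tag{5}$$

where the slab has the same rate $\kappa$. In particular, the largest fraction of the absorption that can be placed beyond $x$ is distributed as the largest transmission eigenvalue.

More generally, let the rate be $\kappa>0$ on $[0,x]$ and $\kappa'>0$ on $(x,\infty)$, and put $s=\kappa/\kappa'$. Writing $\operatorname{spec}$ for the ordered eigenvalues, we prove

$$\boxed{\ \operatorname{spec}\big(\mathcal A(0)^{-1}\mathcal A(x)\big)\overset{\text{law}}{=}\operatorname{spec}\Big(\big[\mathbf 1-(1-s)\,r^\dagger r\big]^{-1}t^\dagger t\Big)\ } \tag{6}$$

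Equation (5) is the case $s=1$.

For the lossless wire, the fractions of the delay increase stochastically with $L$, and

$$\boxed{\ \operatorname{spec}\big(\mathcal Q_L(0)^{-1}\mathcal Q_L(x)\big)\xrightarrow[L\to\infty]{\text{law}}\big(T_1(x),\dots,T_N(x)\big)\big|_{\kappa=0}\ } \tag{7}$$

The limit is the DMPK distribution for length $x$.

These identities also give information about transmission. For every $\kappa\geq0$, the vector $\mathrm e^{\kappa x}(T_1(x),\dots,T_N(x))$ decreases stochastically with $x$. Each positive integer moment of the conductance $\mathcal T(x)=\operatorname{tr}t^\dagger t$ is a completely monotone function of $x$. For $\kappa=0$,

$$\boxed{\ \int_0^\infty\langle\mathcal T(x)\rangle\,dx=\frac12\sum_{n=0}^{N-1}\sum_{k=1}^\infty\frac1{(k+\beta n/2)^2}\ } \tag{8}$$

Equation (5) holds at fixed $x$ and is not an identity of processes. The $F_n(x)$ decrease in every sample, whereas the $T_n(x)$ fluctuate as the slab grows.

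### 1.3 Outline

Section 2 expresses both sides of (6) through one transfer matrix. Section 3 constructs an operator commuting with its averaged evolution, and deduces that the inverses of the two spectra have the same moments. Section 4 passes from moments to laws. Section 5 proves (7), and Section 6 gives the applications. Two calculations are placed in the appendices.

## 2. Transfer matrix and the semi-infinite wire

### 2.1 Notation

Reading (3) from depth $x$ towards the entrance gives $\psi(x-u)=M(u)\psi(x)$, with

$$dM=\Big[p(dW)+\frac\kappa2\,\Sigma\,du\Big]M,\qquad M(0)=\mathbf 1, \tag{9}$$

where $W$ now denotes the reversed Brownian motion.

Let $\varepsilon_\alpha$ be an orthonormal basis of $\mathcal W$ for the product $\operatorname{tr}w^\dagger w'$, and put $E_\alpha=\begin{pmatrix}0&0\\ \varepsilon_\alpha&0\end{pmatrix}$. The matrices $(E_\alpha+E_\alpha^\dagger)/\sqrt2$ and $\mathrm i(E_\alpha-E_\alpha^\dagger)/\sqrt2$ form an orthonormal basis $\{X_i\}$ of the real space $p(\mathcal W)$. With $D_Xf(\psi)=\partial_\theta f(\mathrm e^{\theta X}\psi)|_{\theta=0}$, the process $M(u)\psi$ has generator

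$$\mathcal G=\sum_iD_{X_i}^2+\frac\kappa2D_\Sigma. \tag{10}$$

Let $K$ be the group of unitary matrices $k=\operatorname{diag}(U_1,U_2)$, with $U_2=\overline{U_1}$ if $\beta=1$. It acts on $\mathcal W$ by $k\,p(w)k^{-1}=p(U_2wU_1^\dagger)$, and $kMk^{-1}$ has the same law as $M$.

The group $G=K\exp p(\mathcal W)$ is $\mathrm U(N,N)$ for $\beta=2$, and is isomorphic to $\mathrm{Sp}(2N,\mathbb R)$ for $\beta=1$. Its elements satisfy $g^\dagger\Sigma g=g\Sigma g^\dagger=\Sigma$. By polar decomposition, each is uniquely of the form $kg_w$, where

$$g_w=\begin{pmatrix}(\mathbf 1+w^\dagger w)^{1/2}&w^\dagger\\ w&(\mathbf 1+ww^\dagger)^{1/2}\end{pmatrix}.$$

Thus $w$ is a global coordinate on the symmetric space $K\backslash G$, whose Laplacian is $\Delta=\sum_iD_{X_i}^2$ (see [17] for this view of disordered wires).

The invariant volume is proportional to Lebesgue measure $dw$. Indeed, both measures are $K$-invariant, and both give the eigenvalues of $w^\dagger w$ the Jacobian $\prod_{m<n}|\lambda_m-\lambda_n|^\beta$ [9].

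### 2.2 Separating a reversible diffusion

Write $Y_{\rm od}=\frac12(Y-\Sigma Y\Sigma)$ for the off-diagonal blocks of a matrix. For $g\in G$ we have $(gg^\dagger)_{\rm od}\in p(\mathcal W)$. Define $g(u)\in Kg_{w(u)}$ and an $N\times N$ matrix $j(u)$ by

$$dg=\Big[p(dW)-\frac\kappa2(gg^\dagger)_{\rm od}\,du\Big]g,\qquad \partial_uj=\frac\kappa2(\mathbf 1+2w^\dagger w)\,j, \tag{11}$$

with $g(0)=g_{w_0}$ and $j(0)=\mathbf 1$. Then

$$M(u)\,g_{w_0}\iota=g(u)\,\iota\,j(u). \tag{12}$$

To check this, put $S=g^\dagger g$. Since $\iota^\dagger S\iota=\mathbf 1+2w^\dagger w$ and $\iota\iota^\dagger=\frac12(\mathbf 1+\Sigma)$,

$$g\iota\,(\mathbf 1+2w^\dagger w)=\tfrac12(gS+\Sigma g)\iota,\qquad (gg^\dagger)_{\rm od}\,g\iota=\tfrac12(gS-\Sigma g)\iota.$$

The difference is $\Sigma g\iota$, so both sides of (12) solve the same linear equation.

Equation (11) gives $j^\dagger j\geq\mathbf 1$. Hence $1+2\|w\|^2=\|g\iota\|^2\leq\|Mg_{w_0}\iota\|^2$, which excludes explosion.

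The potential $V=\kappa\operatorname{tr}w^\dagger w=\frac\kappa4\operatorname{tr}g^\dagger g-\frac{N\kappa}2$ satisfies $\sum_i(D_{X_i}V)X_i=\frac\kappa2(gg^\dagger)_{\rm od}$. Therefore $w(u)$ is the gradient diffusion with generator $\Delta-\nabla V\cdot\nabla$. For $\kappa>0$ it is reversible with respect to the Gaussian probability

$$\pi_\kappa(dw)\propto\mathrm e^{-\kappa\operatorname{tr}w^\dagger w}\,dw. \tag{13}$$

### 2.3 The scattering state

Let $\mathcal V$ be the space of square-integrable vector solutions of (3) in an absorbing wire. By (4), the flux of such a solution equals $\int_y^\infty\kappa\,\psi^\dagger\psi$. It is thus positive definite on $\mathcal V$. The map $\psi\mapsto a(0)$ is therefore injective on $\mathcal V$, and $\dim\mathcal V\leq N$.

For each integer $L$, choose an $N$-dimensional space $\mathcal V_L$ of solutions with nonnegative flux at depth $L$. Any limit point of $\mathcal V_L$ in the Grassmannian has nonnegative flux at every depth, so by (4) it lies in $\mathcal V$. Hence $\dim\mathcal V=N$ and $\mathcal V_L\to\mathcal V$. This defines $\Psi$, and shows that $\mathcal A(x)=\Psi(x)^\dagger\Sigma\Psi(x)$.

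For uniform $\kappa$, let $\mathcal V_L$ be spanned at depth $L$ by the columns of $g_{w_0}\iota$, with $w_0\sim\pi_\kappa$ independent of the disorder. By (12), it is spanned at the entrance by $g_{w'}\iota$, where $w'$ has the singular values of $w(L)\sim\pi_\kappa$. The law of $w'$ is also $K$-invariant, so $w'\sim\pi_\kappa$. Letting $L\to\infty$, we find that $\mathcal V$ is spanned at the entrance by $g_w\iota$ with $w\sim\pi_\kappa$. This is the Laguerre law of [5, 6].

### 2.4 The two matrices to be compared

Apply the last result to the half-line $(x,\infty)$, with rate $\kappa'$. We get $\Psi(x)=g_w\iota\,c$, where $c$ is an invertible matrix and $w\sim\pi_{\kappa'}$ is independent of $M=M(x)$. Then $\mathcal A(x)=c^\dagger c$ and $\mathcal A(0)=c^\dagger Jc$, with

$$J=(Mg_w\iota)^\dagger\,\Sigma\,(Mg_w\iota). \tag{14}$$

For the open slab, $M\iota=\binom{\mathbf 1}{r}t^{-1}$. With $Z_s=\operatorname{diag}\big(\mathbf 1,(1-s)\mathbf 1\big)$, define

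$$\widetilde J=(M\iota)^\dagger\,\Sigma Z_s\,(M\iota)=(t^\dagger)^{-1}\big[\mathbf 1-(1-s)r^\dagger r\big]t^{-1}. \tag{15}$$

By (4), $J\geq\mathbf 1$ and $\widetilde J\geq\mathbf 1$. Identity (6) says that $J$ and $\widetilde J$ have the same spectrum in law.

## 3. A commuting operator and equality of the moments

We prove that, for all positive integers $n_1,n_2,\dots$ (finitely many),

$$\Big\langle\prod_i\operatorname{tr}J^{n_i}\Big\rangle=\Big\langle\prod_i\operatorname{tr}\widetilde J^{\,n_i}\Big\rangle. \tag{16}$$

### 3.1 The averaged evolution

Put $n=\sum_in_i$. For a $2N\times2N$ matrix $X$, let $\widehat X$ be the sum of its actions on the $n$ factors of $(\mathbb C^{2N})^{\otimes n}$. A matrix $Y$ on this tensor space is called *invariant* if it commutes with $k^{\otimes n}$ for all $k\in K$. We use the following operations on matrices $Y$:

* the commutators $e_\alpha Y=[\widehat E_\alpha,Y]$ and $f_\alpha Y=[\widehat E_\alpha^\dagger,Y]$;
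* the left multiplications $\mathsf E_\alpha,\mathsf F_\alpha,\mathsf S,\mathsf Z$ by $\widehat E_\alpha,\widehat E_\alpha^\dagger,\widehat\Sigma,Z_s^{\otimes n}$, respectively.

All the $e_\alpha$ and $\mathsf E_\alpha$ are nilpotent and commute with one another. The same holds for the $f_\alpha$ and $\mathsf F_\alpha$. Block multiplication gives $[\mathsf S,\mathsf Z]=0$ and

$$[e_\alpha,\mathsf Z]=s\,\mathsf E_\alpha\mathsf Z,\qquad[f_\alpha,\mathsf Z]=-s\,\mathsf Z\mathsf F_\alpha,\qquad[\mathsf S,e_\alpha]=-2\mathsf E_\alpha,\qquad[\mathsf S,f_\alpha]=2\mathsf F_\alpha. \tag{17}$$

The matrix $M^\sharp=\Sigma M^\dagger\Sigma$ obeys $dM^\sharp=M^\sharp[-p(dW)+\frac\kappa2\Sigma\,du]$. Itô's formula then gives

$$\big\langle(M^\sharp)^{\otimes n}\,Y\,M^{\otimes n}\big\rangle=\mathrm e^{x\mathcal H}Y,\qquad\mathcal HY=\sum_\alpha(e_\alpha f_\alpha+f_\alpha e_\alpha)Y+\frac\kappa2\big(\widehat\Sigma Y+Y\widehat\Sigma\big). \tag{18}$$

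Let $\Omega$ be the Casimir operator of $G$ for the form $\operatorname{tr}XX'$, acting on $Y$ by commutators. It commutes with every $e_\alpha$ and $f_\alpha$. It differs from $\sum_\alpha(e_\alpha f_\alpha+f_\alpha e_\alpha)$ by squares of generators of $K$, which annihilate invariant matrices. Moreover $\mathrm e^{\mathrm i\theta\Sigma}\in K$, so invariant matrices commute with $\widehat\Sigma$. Thus $\mathcal H$ preserves the invariant matrices, and on them

$$\mathcal H=\Omega+\kappa\,\mathsf S. \tag{19}$$

### 3.2 The commuting operator

Write $w=\sum_\alpha w_\alpha\varepsilon_\alpha$, and let $\langle\cdot\rangle_w$ denote the average over $\pi_{\kappa'}$. Define

$$\boxed{\ \mathcal B=\big\langle\mathrm e^{-w\cdot e}\;\mathsf Z\;\mathrm e^{-\bar w\cdot f}\big\rangle_w\ } \tag{20}$$

where $w\cdot e=\sum_\alpha w_\alpha e_\alpha$. The integrand is a polynomial. Since $\pi_{\kappa'}$ and $Z_s$ are $K$-invariant, $\mathcal B$ preserves the invariant matrices.

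The form of (20) is borrowed from integrable spin chains. The operator (19) is a two-site Gaudin Hamiltonian in a field, and $\mathcal B$ imitates the oscillator construction of Baxter operators [18], with Gaussian variables in place of oscillators (see [19] for Baxter operators of Gaudin models). We check the required commutation directly. Put

$$\mathcal C=\sum_\alpha\big\langle\mathrm e^{-w\cdot e}\,(\mathsf E_\alpha\mathsf Zf_\alpha-e_\alpha\mathsf Z\mathsf F_\alpha)\,\mathrm e^{-\bar w\cdot f}\big\rangle_w.$$

The difference $\Omega-2\sum_\alpha e_\alpha f_\alpha$ is built from commutators with block-diagonal matrices, so it commutes with $\mathsf Z$. By (17),

$$[\Omega,\mathsf Z]=2s\sum_\alpha(\mathsf E_\alpha\mathsf Zf_\alpha-e_\alpha\mathsf Z\mathsf F_\alpha).$$

Since $\Omega$ commutes with both exponentials in (20), we get $[\Omega,\mathcal B]=2s\,\mathcal C$.

The last two relations in (17) give

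$$[\mathsf S,\mathcal B]=2\sum_\alpha\big\langle\mathrm e^{-w\cdot e}\,(w_\alpha\mathsf E_\alpha\mathsf Z-\bar w_\alpha\mathsf Z\mathsf F_\alpha)\,\mathrm e^{-\bar w\cdot f}\big\rangle_w.$$

Gaussian integration by parts replaces $w_\alpha$ by $\partial_{\bar w_\alpha}/\kappa'$ and $\bar w_\alpha$ by $\partial_{w_\alpha}/\kappa'$. These derivatives bring down $-f_\alpha$ on the right and $-e_\alpha$ on the left, so $[\mathsf S,\mathcal B]=-2\,\mathcal C/\kappa'$. Consequently

$$[\Omega+\kappa\mathsf S,\mathcal B]=2\Big(s-\frac\kappa{\kappa'}\Big)\mathcal C=0. \tag{21}$$

### 3.3 Exchange of the boundary conditions

With $l_w=\begin{pmatrix}\mathbf 1&0\\ w&\mathbf 1\end{pmatrix}$, the definition (20) reads

$$\mathcal BY=\Big\langle\big(l_w^{-1}Z_s(l_w^\dagger)^{-1}\big)^{\otimes n}\;Y\;\big(l_w^\dagger l_w\big)^{\otimes n}\Big\rangle_w.$$

For $Y=\mathbf 1$ the integrand is $(l_w^{-1}Z_sl_w)^{\otimes n}$. This is a holomorphic polynomial in $w$, so its average is its value at $w=0$:

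$$\mathcal B\mathbf 1=Z_s^{\otimes n}. \tag{22}$$

Let $\Pi$ be a permutation of the factors of $(\mathbb C^N)^{\otimes n}$ with cycle lengths $n_i$, so that $\prod_i\operatorname{tr}J^{n_i}=\operatorname{tr}(\Pi J^{\otimes n})$. Put $\ell(Y)=\operatorname{tr}\big(\Pi\,(\iota^\dagger)^{\otimes n}Y\iota^{\otimes n}\big)$. We claim that, for invariant $Y$,

$$\ell(\mathcal BY)=\Big\langle\ell\big((g_w^{-1})^{\otimes n}\,Y\,g_w^{\otimes n}\big)\Big\rangle_w. \tag{23}$$

First, $\iota^\dagger l_w^{-1}Z_s=\iota^\dagger l_w^{-1}$, so $Z_s$ drops out of $\ell(\mathcal BY)$. What remains is the conjugation of $Y$ by $(l_w^\dagger l_w)^{\otimes n}$. Next,

$$l_w^\dagger l_w=\begin{pmatrix}\mathbf 1+w^\dagger w&w^\dagger\\ w&\mathbf 1\end{pmatrix}=h\,g_w\,h,\qquad h=\operatorname{diag}\big((\mathbf 1+w^\dagger w)^{1/4},(\mathbf 1+ww^\dagger)^{-1/4}\big).$$

We have $h^{\mathrm i\theta}\in K$ for real $\theta$. By continuation in $\theta$, $Y$ commutes with $h^{\otimes n}$, which removes the inner factors $h$. The outer factors produce a conjugation by $[(\mathbf 1+w^\dagger w)^{1/4}]^{\otimes n}$. This matrix commutes with $\Pi$ and cancels in the trace, which proves (23).

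Finally, (14) and (15) can be written as $J=\iota^\dagger g_w^{-1}M^\sharp Mg_w\iota$ and $\widetilde J=\iota^\dagger M^\sharp Z_sM\iota$. Equations (18), (22), (21) and (23) give

$$\big\langle\operatorname{tr}\Pi\widetilde J^{\otimes n}\big\rangle=\ell\big(\mathrm e^{x\mathcal H}\mathcal B\mathbf 1\big)=\ell\big(\mathcal B\,\mathrm e^{x\mathcal H}\mathbf 1\big)=\big\langle\operatorname{tr}\Pi J^{\otimes n}\big\rangle,$$

which is (16).

## 4. From the moments to the identity in law

The moments (16) grow too fast for the usual uniqueness criteria. Already for $N=1$ and $\kappa=0$, the $n$-th moment of $1/T_1$ contains the factor $\mathrm e^{2n(n+1)x}$. We therefore consider the bounded quantities

$$R(x)=\Big\langle\prod_i\operatorname{tr}J^{-n_i}\Big\rangle,\qquad\widetilde R(x)=\Big\langle\prod_i\operatorname{tr}\widetilde J^{-n_i}\Big\rangle.$$

The eigenvalues of $J^{-1}$ and $\widetilde J^{-1}$ lie in $[0,1]$, and products of power sums span the symmetric polynomials. It is thus enough to prove $R=\widetilde R$ for all choices of the $n_i$. We show that the two functions have the same Taylor series at $x=0$, and that this series determines them. Until Step 4 we assume $0<s\leq1$.

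For $q\in\{0,s\}$ and a $2N\times N$ matrix $\psi$ with $\psi^\dagger\Sigma\psi>0$, set

$$\phi_q(\psi)=\big[(\psi^\dagger\Sigma Z_q\psi)^{-1}\big]^{\otimes n}.$$

Then $R=\langle\operatorname{tr}\Pi\,\phi_0(Mg_w\iota)\rangle$ and $\widetilde R=\langle\operatorname{tr}\Pi\,\phi_s(M\iota)\rangle$. Appendix A proves that, for $m\geq1$ and $\psi=kg_w\iota j$ with $j^\dagger j\geq\mathbf 1$,

$$\|\mathcal G^m\phi_q(\psi)\|\leq\big[Cm\,(m+\|w\|^2)\big]^m. \tag{24}$$

Here and below, $C$ denotes constants independent of $m$ and $\psi$. The appendix also shows that Dynkin's formula applies to each $\mathcal G^m\phi_q$.

**Step 1: the Taylor coefficients agree.** By Dynkin's formula,

$$R^{(m)}(0)=\big\langle\operatorname{tr}\Pi\,(\mathcal G^m\phi_0)(g_w\iota)\big\rangle_w,\qquad\widetilde R^{(m)}(0)=\operatorname{tr}\Pi\,(\mathcal G^m\phi_s)(\iota).$$

The differential operator $\mathcal G^m$ has order $2m$, and $J=\widetilde J=\mathbf 1$ at $x=0$. These two numbers are therefore unchanged if $J^{-1}$ is replaced by $\sum_{k=0}^{2m}(\mathbf 1-J)^k$, and likewise for $\widetilde J^{-1}$. After this replacement the two averages agree for all $x$, by (16). Hence

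$$R^{(m)}(0)=\widetilde R^{(m)}(0)\qquad\text{for all }m\geq0. \tag{25}$$

**Step 2: a self-adjoint semigroup.** Consider the Hilbert space of $\pi_\kappa$-square-integrable functions $\Phi(w)$ whose values are matrices on $(\mathbb C^N)^{\otimes n}$, with the Hilbert-Schmidt norm. Using the process (11), define

$$(P_x\Phi)(w_0)=\big\langle\rho\,\Phi(w(x))\,\rho^\dagger\big\rangle,\qquad\rho=\big(j(x)^{-1}\big)^{\otimes n}.$$

Since $\|\rho\|\leq1$ and $\pi_\kappa$ is invariant, $P_x$ is a contraction semigroup. It is strongly continuous, by dominated convergence for bounded continuous $\Phi$ and then by density.

The matrix $j(x)$ is an ordered exponential of Hermitian matrices. Reversing the path $w(u)$ therefore replaces $\rho$ by $\rho^\dagger$. By reversibility, in the stationary state,

$$\big\langle\operatorname{tr}\Phi'(w(0))^\dagger\rho\,\Phi(w(x))\rho^\dagger\big\rangle=\big\langle\operatorname{tr}\Phi'(w(x))^\dagger\rho^\dagger\Phi(w(0))\rho\big\rangle.$$

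This says that $(\Phi',P_x\Phi)=(P_x\Phi',\Phi)$. Hence $P_x=\mathrm e^{-xH}$ with $H$ self-adjoint and nonnegative. On smooth functions of compact support, Itô's formula shows that $H$ equals $-\Delta+\nabla V\cdot\nabla$ plus a smooth term of order zero.

Put $\Phi_{q,m}(w)=(\mathcal G^m\phi_q)(g_w\iota)$. The generator $\mathcal G$ commutes with the substitutions $\psi\mapsto k\psi j$ for constant $k\in K$ and invertible $j$. Thus (12) gives

$$(P_x\Phi_{q,m})(w_0)=\big\langle(\mathcal G^m\phi_q)(M(x)g_{w_0}\iota)\big\rangle. \tag{26}$$

Dynkin's formula becomes $P_x\Phi_{q,m}-\Phi_{q,m}=\int_0^xP_u\Phi_{q,m+1}\,du$. It follows that $\Phi_{q,0}$ lies in the domain of every power of $H$, with $(-H)^m\Phi_{q,0}=\Phi_{q,m}$. Since $\pi_\kappa$ is Gaussian, (24) yields

$$\|H^m\Phi_{q,0}\|\leq(Cm)^{2m}\qquad(m\geq1). \tag{27}$$

**Step 3: the Taylor series determines the function.** By (26),

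$$R(x)=\int\operatorname{tr}\big(\Pi\,P_x\Phi_{0,0}\big)\,d\pi_{\kappa'},\qquad\widetilde R(x)=\operatorname{tr}\Pi\,(P_x\Phi_{s,0})(0). \tag{28}$$

Because $\kappa'\geq\kappa$, the density $d\pi_{\kappa'}/d\pi_\kappa$ is bounded. The first expression is therefore a bounded linear functional of $P_x\Phi_{0,0}$.

For the second, note that $P_x\Phi_{s,0}$ is continuous, by (26). Interior elliptic regularity and Sobolev embedding show that, for a large enough integer $d$, evaluation at $w=0$ is bounded in the norm $\|(1+H)^d\Phi\|$.

Both functions in (28) thus have the form $\big(\zeta,\mathrm e^{-xH}(1+H)^d\Phi_{q,0}\big)$, for suitable fixed vectors $\zeta$. The spectral theorem and (27) give a finite complex measure $\nu$ on $[0,\infty)$ such that

$$R(x)-\widetilde R(x)=\int\mathrm e^{-xz}\,\nu(dz),\qquad\int z^m\,|\nu|(dz)\leq(Cm)^{2m}\quad(m\geq1).$$

All moments of $\nu$ vanish, by (25). The bound gives $\int\cosh(\epsilon\sqrt z)\,|\nu|(dz)<\infty$ for some $\epsilon>0$. Hence $\theta\mapsto\int\cos(\theta\sqrt z)\,\nu(dz)$ is analytic in a strip around the real axis, and its Taylor series at $0$ is zero. It vanishes identically, so $\nu=0$ by uniqueness of the cosine transform. This proves $R=\widetilde R$ for $0<s\leq1$.

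**Step 4: the case $s>1$.** Fix $\kappa$ and $x$. The number $R$ is the average of a bounded function of $w$, independent of $s$, against the normalised weight $\mathrm e^{-(\kappa/s)\operatorname{tr}w^\dagger w}$. It is therefore analytic for $\operatorname{Re}s>0$.

Writing $M\iota=\binom ab$, we have $\widetilde J=(a^\dagger a-b^\dagger b)+s\,b^\dagger b$. For $\operatorname{Re}s>0$ its Hermitian part is at least $\mathbf 1$, so $\|\widetilde J^{-1}\|\leq1$ and $\widetilde R$ is analytic there too. The equality $R=\widetilde R$ extends to all $s>0$.

This completes the proof of (6), and hence of (5). ∎

## 5. The lossless wire and the Wigner-Smith matrix

Let $\Lambda_+$ solve the equation in (1) with drift $+\mu$ in place of $-\mu$. Let $\Gamma$ be independent of $\Lambda_+$, with the law (2) for $\eta=0$. We show that both sides of (7) are described by the matrix

$$J_0=\mathbf 1+\Gamma^{1/2}\Big(\int_0^x\Lambda_+^\dagger\Lambda_+\,du\Big)\Gamma^{1/2}. \tag{29}$$

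We use the following form of the representation of [1], checked in Appendix B. For $\kappa=0$, the solution $\chi(u)=M(u)\binom{\mathbf 1}{\mathbf 1}$ satisfies, as a process,

$$\chi^\dagger\chi\overset{\text{law}}{=}2\,\Lambda_+^\dagger\Lambda_+. \tag{30}$$

### 5.1 Vanishing absorption

Take $\kappa'=\kappa$. By (4) and (14),

$$J=\mathbf 1+\kappa\int_0^x(M(u)g_w\iota)^\dagger(M(u)g_w\iota)\,du.$$

By $K$-invariance, the law of $\operatorname{spec}J$ given $w$ depends only on the singular values of $w$. Comparing (13) with (2), we may take $w=(\Gamma/2\kappa)^{1/2}$, with $\Gamma$ independent of $M$.

As $\kappa\to0$, we have $\sqrt{2\kappa}\,g_w\iota\to\binom{\mathbf 1}{\mathbf 1}\Gamma^{1/2}$. Also $M$ converges in probability, uniformly on $[0,x]$, to its value at $\kappa=0$. By (30), $\operatorname{spec}J$ converges in law to $\operatorname{spec}J_0$. The limit of (5) is therefore

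$$\operatorname{spec}J_0^{-1}\overset{\text{law}}{=}\big(T_1(x),\dots,T_N(x)\big)\big|_{\kappa=0}. \tag{31}$$

This limiting relation belongs to the family of Bougerol identities, which link hyperbolic Brownian motion with exponential functionals. See [20] for the scalar theory and [21] for a different matrix version.

### 5.2 Fractions of the delay

In the wire with a mirror, $\Psi(y)$ equals $\chi(L-y)$ multiplied on the right by an invertible matrix independent of $y$. Such a factor does not affect the spectrum of $\mathcal Q_L(0)^{-1}\mathcal Q_L(x)$. By time reversal, $y\mapsto\Lambda_+(L-y)\Lambda_+(L)^{-1}$ has the law of $\Lambda$ on $[0,L]$. With $I(x,L)=\int_x^L\Lambda^\dagger\Lambda\,dy$, Eq. (30) thus gives

$$\operatorname{spec}\big(\mathcal Q_L(0)^{-1}\mathcal Q_L(x)\big)\overset{\text{law}}{=}\operatorname{spec}\big(I(0,L)^{-1}I(x,L)\big).$$

Each quotient $c^\dagger I(x,L)c/c^\dagger I(0,L)c$ increases with $L$. By the min-max principle, the eigenvalues on the right increase to those for $L=\infty$.

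The multiplicative increments of $\Lambda$ are independent and stationary. Together with (2), this gives

$$I(x,\infty)=\Lambda(x)^\dagger\,\Gamma^{-1}\Lambda(x),\qquad I(0,x)=\Lambda(x)^\dagger\Big(\int_0^x\Lambda_+^\dagger\Lambda_+\,du\Big)\Lambda(x),$$

where now $\Lambda_+(u)=\Lambda(x-u)\Lambda(x)^{-1}$ is independent of $\Gamma$. Hence $I(0,\infty)^{-1}I(x,\infty)$ is similar to $J_0^{-1}$, and (31) proves (7). ∎

## 6. Application: length dependence of the transmission

### 6.1 Monotonicity

For uniform $\kappa>0$, we have $\partial_x\mathcal A=-\kappa\Psi^\dagger\Psi\leq-\kappa\mathcal A$. By the min-max principle, every $\mathrm e^{\kappa x}F_n(x)$ is nonincreasing in each sample. It follows from (5) that

$$x\mapsto\big\langle f\big(\mathrm e^{\kappa x}T_1(x),\dots,\mathrm e^{\kappa x}T_N(x)\big)\big\rangle$$

is nonincreasing for every bounded continuous $f$ that is nondecreasing in each variable.

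Next take $s=1$ and $\Pi=\mathbf 1$ in (28). Since $\Phi_{0,0}=\mathbf 1$,

$$\langle\mathcal T(x)^n\rangle=\big(\mathbf 1,\mathrm e^{-xH}\mathbf 1\big).$$

The right side is the Laplace transform of a positive measure, so it is completely monotone. Both properties pass to the limit $\kappa\to0$.

### 6.2 A sum rule for the mean conductance

Let $\kappa=0$ and $I_\eta=\int_0^\infty\mathrm e^{-2\eta y}\Lambda^\dagger\Lambda\,dy$. By Section 5.2 and Fubini's theorem,

$$\int_0^\infty\langle\mathcal T(x)\rangle\,dx=\Big\langle\operatorname{tr}\Big(I_0^{-1}\int_0^\infty y\,\Lambda^\dagger\Lambda\,dy\Big)\Big\rangle=-\frac12\big\langle\partial_\eta\ln\det I_\eta\big\rangle\Big|_{\eta=0}.$$

The middle expression is the sum of the mean depths of the $N$ eigenstates of the Wigner-Smith matrix.

By the Cauchy-Binet formula, $\det I_\eta$ is the Laplace transform of a positive measure, so its logarithm is convex in $\eta$. The difference quotients are then monotone, and the derivative commutes with the average.

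The normalisation integral of (2) is proportional to $2^{N\eta}\prod_{n=0}^{N-1}(\eta+\beta n/2)!$, and its logarithmic derivative is $-\langle\ln\det I_\eta\rangle$. Since $\partial_z^2\ln z!=\sum_{k\geq1}(k+z)^{-2}$, we obtain (8).

For $N=1$ the sum rule gives $\pi^2/12$, which can be checked independently. The variable $\lambda=1/T_1-1$ has generator $2\partial_\lambda\lambda(1+\lambda)\partial_\lambda$, with Green function $\frac12\ln(1+1/\lambda)$ from the origin, and

$$\frac12\int_0^\infty\frac{\ln(1+1/\lambda)}{1+\lambda}\,d\lambda=\frac{\pi^2}{12}.$$

### 6.3 Universal fluctuations in a reflecting wire

By (7), any theorem on the DMPK distribution at a given length applies to the fractions of the delay for $L\to\infty$. For example, take $\beta=2$ and $N\to\infty$, with $Nx\to\infty$ and $x\to0$. The variance of the conductance then tends to $1/15$ [11, Corollary 2.15]. The sum of the $N$ fractions of the delay accumulated beyond $x$ has the same limiting variance.

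## 7. Conclusion

In the isotropic weak-disorder model with uniform absorption, the fractions of the absorption located beyond a fixed depth in a semi-infinite wire are distributed as the transmission eigenvalues of the part in front of that depth. In the lossless limit, this links the exponential functional (1) with the DMPK distribution.

The proof uses the Gaussian and isotropic character of the noise twice: in the Casimir form (19) and in the reversibility of (11). We do not know whether an exact identity survives for non-equivalent channels, or at finite disorder in the setting of [7]. It would also be interesting to find an explicit transformation of the disorder that realises (5) sample by sample.

## Appendix A. Proof of the estimate (24)

Let $\psi=kg_w\iota j$ with $j^\dagger j\geq\mathbf 1$, and put $\tau=(\psi^\dagger\Sigma Z_q\psi)^{-1}$. Then

$$\tau^{-1}=j^\dagger(\mathbf 1+q\,w^\dagger w)j,\qquad\psi^\dagger\psi=j^\dagger(\mathbf 1+2w^\dagger w)j.$$

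Thus $\tau\leq\mathbf 1$. The number $\Theta=\|\psi\tau^{1/2}\|^2$ equals $1+2\|w\|^2$ if $q=0$, and is at most $2/s$ if $q=s$.

Call a *monomial* a scalar multiple of a tensor product of $n$ strings of the form

$$\tau\,(\psi^\dagger Y_1\psi)\,\tau\,(\psi^\dagger Y_2\psi)\cdots\tau,$$

with constant matrices $Y_i$. Suppose it has $l$ insertions $\psi^\dagger Y_i\psi$ in total, and so $n+l$ factors $\tau$. Define its *size* as the modulus of the scalar times $\Theta^l\prod_i\|Y_i\|$. The size bounds the operator norm.

For Hermitian $X$, with $\{\cdot,\cdot\}$ the anticommutator,

$$D_X(\psi^\dagger Y\psi)=\psi^\dagger\{X,Y\}\psi,\qquad D_X\tau=-\tau\,\psi^\dagger\{X,\Sigma Z_q\}\psi\,\tau.$$

The matrices $X_i$, $\Sigma$ and $\Sigma Z_q$ have norm at most $1$. Each of $D_{X_i}$ and $D_\Sigma$ therefore turns a monomial into a sum of monomials, multiplying the total size by at most

$$2l+2(n+l)\Theta.$$

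When $q=0$, the second term is absent for $D_{X_i}$, because $\{X_i,\Sigma\}=0$.

We start from $\phi_q=\tau^{\otimes n}$, of size $1$. While computing $\mathcal G^m\phi_q$ we always have $l\leq2m$. In both cases $q=0$ and $q=s$, each application of $\mathcal G$ multiplies the total size by at most $C(m^2+m\|w\|^2)$. This proves (24).

Since $\|w\|\leq\|\psi\|$, the same count bounds $\mathcal G^m\phi_q$ and $D_{X_i}\mathcal G^m\phi_q$ by polynomials in $\|\psi\|$. The solution of (9) has moments of all orders. The local martingales in Itô's formula are therefore martingales, which justifies Dynkin's formula.

## Appendix B. Derivation of Eq. (30)

Write $\chi=\binom ab$. Its flux vanishes and it has full rank, so $a^\dagger a=b^\dagger b=Y>0$ and $\chi^\dagger\chi=2Y$. Thus $a=U_1Y^{1/2}$ and $b=U_2Y^{1/2}$ with $U_1,U_2$ unitary.

For $\beta=1$, Eq. (9) with $\kappa=0$ preserves the relation $b=\bar a$. Then $Y$ is real and $U_2=\overline{U_1}$. In both classes, $dW'=U_2^\dagger\,dW\,U_1$ (Itô) therefore defines a Brownian motion with the law of $W$, and $B'=\frac12(W'+W'^\dagger)$ has the law of $B$.

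Using $dW^\dagger dW=dW\,dW^\dagger=2\mu\,\mathbf 1\,du$, we obtain

$$dY=4\mu\,Y\,du+2\,Y^{1/2}\,dB'\,Y^{1/2}\quad\text{(Itô)},\qquad Y(0)=\mathbf 1.$$

On the other hand, $dB^2=\mu\,\mathbf 1\,du$ gives

$$d(\Lambda_+^\dagger\Lambda_+)=4\mu\,\Lambda_+^\dagger\Lambda_+\,du+2\,\Lambda_+^\dagger\,dB\,\Lambda_+\quad\text{(Itô)}.$$

After polar decomposition of $\Lambda_+$, this is the same equation. Its coefficients are smooth on positive matrices, so uniqueness in law gives (30).
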